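# Is a Sparse Representation Sufficient for Robust Bandit Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the rewards of a bandit are within $\varepsilon$ of a linear function of $d$ known features. With polynomially many queries, the best possible guarantee on the returned action is roughly $\sqrt d\,\varepsilon$. If the linear function uses only $s$ of the features, can $\sqrt d$ be replaced by a polynomial in $s$? Existing lower bounds stop at a factor of about $s$.

We show that the answer is no. For large $d$, finding a $\tau\varepsilon$-optimal action takes $d^{\Omega(s/\log^2\tau)}$ queries. Hence for every polynomial $\tau=\mathrm{poly}(s)$, exhaustive search over supports is optimal up to a factor $\log^2 s$ in the exponent. We also determine when polynomially many queries give error $\mathrm{poly}(s)\,\varepsilon$: this happens exactly in the two trivial cases, $s=O(1)$ and $s=d^{\Omega(1)}$. The hardness extends to deterministic reinforcement learning with two actions. The proofs rest on a new approximate factorization of the identity matrix in which one factor is sparse.

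## 1 Introduction

Linear models of rewards and values are rarely exact, so it matters how a learner reacts to a small approximation error. Du, Kakade, Wang and Yang (2020) showed that it can react very badly. Their key observation is that a huge identity matrix is entrywise close to a matrix of low rank. A search for one rewarding action among exponentially many can therefore look like an almost linear problem. Consequently, an efficient learner must amplify an error $\varepsilon$ to roughly $\sqrt d\,\varepsilon$, and this amplification is attainable (Van Roy and Dong, 2019; Lattimore et al., 2020).

This is discouraging for a common way of building representations, in which one collects many candidate features and hopes that a few of them suffice. Lattimore et al. (2020) asked whether sparsity can reduce the amplification. Dong and Yang (2023) showed that it can if the learner enumerates supports, at a cost of about $d^s$ queries. They also proved that error $s^\delta\varepsilon$ with $\delta<1$ requires exponentially many queries in a power of $s$, and they obtained error $O(s\varepsilon)$ efficiently for benign features. As they note, their lower bound does not cover $\delta\ge1$. This leaves the following question.

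> **For arbitrary features, can polynomially many queries guarantee an error of $\mathrm{poly}(s)\cdot\varepsilon$?**

**Our Contributions.** We answer the question in the negative.

1. For large $d$, error $\tau\varepsilon$ requires $d^{\Omega(s/\log^2\tau)}$ queries (Theorem 4.1). Equivalently, a learner with $d^t$ queries amplifies the error by $2^{\Omega(\sqrt{s/t})}$.
2. Whenever $s\to\infty$ and $s=d^{o(1)}$, every learner with $\mathrm{poly}(d/\varepsilon)$ queries amplifies the error by $s^{\omega(1)}$ (Theorem 4.2). This classifies the sparsity levels at which the question has a positive answer (Corollary 4.3).
3. The hardness persists in deterministic MDPs with two actions and known transitions, even if the $Q$-function of every policy has a sparse approximation (Theorem 4.4).

Two points about these results deserve emphasis.

- The factor $s$ is the limit of the earlier method. Sparse, nearly orthogonal vectors provably cannot give more (Section 4.4). We get past this limit by using different vectors as features and as parameters.
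- The difficulty is information-theoretic. Rewards are noiseless, all features are known in advance, and computation is free.

We do not determine the exact amplification attainable with polynomially many queries. It lies between our lower bounds and $O(\sqrt d)$.

## 2 Related Work

Table 1 compares our results with earlier ones.

| Result | Error | Queries |
|---|---|---|
| *Previous upper bounds* | | |
| Ignoring sparsity (Lattimore et al., 2020) | $O(\sqrt d\,\varepsilon)$ | $\widetilde O(d)$ |
| Enumerating parameters (Dong and Yang, 2023) | $O(\varepsilon)$ | $O(\varepsilon^{-s}d^s)$ |
| Enumerating supports (Dong and Yang, 2023) | $O(\sqrt s\,\varepsilon)$ | $\widetilde O(s)\binom ds$ |
| Benign features (Dong and Yang, 2023) | $O(s\varepsilon)$ | $\mathrm{poly}(s/\varepsilon)$ |
| *Previous lower bounds* | | |
| No sparsity (Du et al., 2020) | $\tau\varepsilon$ | $\exp(\Omega(d/\tau^2))$ |
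| Sparse, large $d$ (Dong and Yang, 2023) | $\tau\varepsilon$ | $\exp(\Omega(s/\tau))$ |
| *Lower bounds in this paper* | | |
| Sparse, large $d$ (Theorem 4.1) | $\tau\varepsilon$ | $d^{\Omega(s/\log^2\tau)}$ |
| $\omega(1)\le s\le d^{o(1)}$ (Theorem 4.2) | $\mathrm{poly}(s)\,\varepsilon$ | $d^{\omega(1)}$ |

*Table 1: Query complexity of misspecified linear bandits with dimension $d$, sparsity $s$ and approximation error $\varepsilon$.*

### 2.1 Previous Lower Bounds

Du et al. (2020) combine a search problem with the bound $O(\eta^{-2}\log n)$ on the rank needed to approximate the $n\times n$ identity to entrywise error $\eta$ (see Alon, 2009). We use their reduction and their binary tree. The closest work to ours is that of Dong and Yang (2023), who apply the same reduction to sparse, nearly orthogonal vectors. Limits on such vectors were studied by Nelson and Nguyen (2013).

Even without misspecification, the standard basis shows that $\Omega(d)$ queries may be needed when $s=1$. For this reason we allow an efficient learner a polynomial dependence on $d$.

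### 2.2 Previous Upper Bounds

Besides the bounds in Table 1, Dong and Yang (2023) propose a $\mathrm{poly}(s/\varepsilon)$-query method for arbitrary features. Theorem 4.1 implies that no such method has error $\mathrm{poly}(s)\,\varepsilon$ on all instances.

For reinforcement learning with horizon $H$, A. Y. Du, Yang and Wang (2024) obtain error $O(H\varepsilon)$ with polynomially many samples when the sparsity is constant. Other kinds of structure can reduce amplification; see Maran and Szepesvári (2026) for kernelized bandits.

### 2.3 Related Techniques

Our construction uses several familiar tools. Entrywise powers of near-identity matrices appear in Alon (2009). Cancelling bias by a signed combination of subsample estimates is the idea of the higher-order jackknife (Schucany et al., 1971). Signed weights are also used to reduce error in pseudorandomness (Braverman et al., 2018). We obtain limited independence from polynomials, as in Joffe (1974).

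The new ingredient is Lemma B.1. It gives an extrapolation formula that is accurate for every input, although all of its subsamples lie inside $s$ fixed small sets.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base two. A vector is $s$-sparse if it has at most $s$ nonzero entries.

### 3.1 Sparse Misspecified Bandits

There is a finite set of actions. Each action $a$ has a known feature vector $\phi(a)\in\mathbb R^d$ with $\|\phi(a)\|_2\le1$, and an unknown reward $r(a)$. We use the model of Dong and Yang (2023).

**Assumption 3.1.** There is an $s$-sparse $\theta^*$ with $\|\theta^*\|_2\le1$ such that $|r(a)-\langle\phi(a),\theta^*\rangle|\le\varepsilon$ for every action $a$.

### 3.2 Query Model

An algorithm is given $\phi$, $s$ and $\varepsilon$. It adaptively queries actions, observes their exact rewards, and returns an action $\hat a$. It has *amplification* $\tau$ if, on every instance satisfying Assumption 3.1,
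$$\Pr\big[r(\hat a)\ge\max_a r(a)-\tau\varepsilon\big]\ge 2/3 .$$
We count queries in the worst case. Lower bounds in this model also hold under independent Gaussian reward noise, since the algorithm could add such noise itself.

## 4 Main Results

We state the lower bounds first and explain the construction in Section 4.4.

### 4.1 Lower Bound in High Dimension

**Theorem 4.1 (Enumeration Is Nearly Optimal).** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$, $\tau\ge2$, $\log d\ge(2s)^{10\log\tau}$ and $0<\varepsilon\le1/d$. Then every algorithm with amplification $\tau$ needs at least*
$$d^{\,cs/\log^2\tau}$$
*queries.*

Amplification $10$ is attainable with $(5d)^{2s}$ queries (Proposition C.1). Thus, for fixed $K\ge1$, $s\ge10$ and large $d$, the query complexity of error $s^K\varepsilon$ is $d^{\widetilde\Theta(s)}$. In particular, no bound of the form $f(s)\cdot\mathrm{poly}(d/\varepsilon)$ is possible, whatever the function $f$.

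The condition $\varepsilon\le1/d$ comes only from the Euclidean normalization. Under the alternative normalization $\|\phi(a)\|_\infty\le1$ and $\|\theta^*\|_1\le1$, the theorem holds for all $\varepsilon\le\tau^{-10}$.

### 4.2 Lower Bound for All Intermediate Sparsity Levels

Theorem 4.1 takes $d$ very large compared with $s$. The next theorem allows $s$ to be as large as a small power of $d$.

**Theorem 4.2 (Superpolynomial Amplification).** *There is an absolute constant $C$ with the following property. Let $K,t\ge1$ be integers, and suppose*
$$s\ge(CKt)^5,\qquad \frac{\log d}{\log s}\ge(CKt)^{240K},\qquad 0<\varepsilon\le \frac1d .$$
*Then every algorithm with amplification $s^K$ needs at least $d^t$ queries. This holds for instances with $d^{2t}$ actions.*

For example, if $s=\lceil\log d\rceil$, any polynomial number of queries leaves amplification $s^{\Omega(\log\log d/\log\log\log d)}$. So allowing extra factors polylogarithmic in $d$, or in the number of actions, does not change the answer.

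Call a function $s=s(d)\in[d]$ *tractable* if there are constants $K,t$ such that, for all $d\ge2$ and $\varepsilon\in(0,1]$, amplification $(2s)^K$ is attainable with $(d/\varepsilon)^t$ queries.

**Corollary 4.3 (Dichotomy).** *The function $s(\cdot)$ is tractable if and only if there are constants $s_*$ and $\gamma>0$ such that, for every $d\ge 2$, either $s(d)\le s_*$ or $s(d)\ge d^\gamma$.*

In the first case the learner can afford to enumerate supports. In the second it can afford to ignore sparsity.

### 4.3 Lower Bound for Reinforcement Learning

Consider an episodic MDP with levels $0,\dots,H-1$ and known features $\phi(v,a)$ of norm at most one. Let $Q_h^\pi(v,a)$ be the expected remaining reward when action $a$ is taken at a state $v$ of level $h$ and policy $\pi$ is followed afterwards.

**Assumption 4.1.** For every policy $\pi$ and level $h$, there is an $s$-sparse $\theta_h^\pi$ with $\|\theta_h^\pi\|_2\le1$ such that $|Q_h^\pi(v,a)-\langle\phi(v,a),\theta_h^\pi\rangle|\le\varepsilon$ for all pairs $(v,a)$ at level $h$.

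**Theorem 4.4 (Lower Bound with Two Actions).** *Under the conditions of Theorem 4.2, there is a family of deterministic MDPs with two actions and horizon $H=\lfloor2t\log d\rfloor$ that satisfy Assumption 4.1, on which finding an $s^K\varepsilon$-optimal policy with probability $2/3$ requires $d^t$ trajectories. The same number of queries is needed if the learner knows the transitions and may query any state-action pair.*

Taking $s=\lceil\log d\rceil$ shows that $\mathrm{poly}(d,H,1/\varepsilon)$ samples cannot guarantee error $\mathrm{poly}(s,H)\,\varepsilon$.

### 4.4 Proof Ideas

**Hiding one good action.** Following Du et al. (2020), we look for features $\phi_i$ and parameters $\theta_i$ such that the matrix $(\langle\phi_i,\theta_j\rangle)_{i,j\le n}$ is within about $1/\tau$ of the identity. A reward supported on one unknown action is then almost linear, and finding that action takes $\Omega(n)$ queries. Our additional requirement is that each $\theta_i$ be $s$-sparse.

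**Why nearly orthogonal vectors stop at $s$.** Earlier constructions take $\phi_i=\theta_i$. Suppose these are $s$-sparse unit vectors with pairwise inner products at most $1/(2s)$. Each has a coordinate of magnitude at least $s^{-1/2}$. If $N$ of them share such a coordinate and its sign, the squared norm of their sum lies between $N^2/s$ and $N+N^2/(2s)$. Hence $N\le2s$, and so $n\le4sd$. Arguments of this kind appear in Nelson and Nguyen (2013).

**Sparse parameters as table lookups.** We begin instead with dense, nearly orthogonal sign vectors in $\{\pm1\}^p$. There are $2^{\Omega(p)}$ of them, and the kernel $(\langle x,z\rangle/p)^\ell$ on them is within $2^{-\ell}$ of the identity.

Fix sets $A_1,\dots,A_s$, each containing a $1/b$ fraction of the $p$ positions. For each set, create a table indexed by all sign patterns on that set. The tables have $d=s2^{p/b}$ cells in total, so the number of sign vectors is $d^{\Omega(b)}$. The parameter $\theta_z$ selects the $s$ cells matching $z$. The feature $\phi_x$ may put any numbers in the cells. It remains to approximate the kernel by a sum of $s$ functions, each of which sees $z$ on only one set $A_k$.

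**Extrapolating over intersections.** Each table can estimate the kernel from its own set. Averaging these estimates leaves an error of order $1/s$, since $x$ and $z$ may agree on an entire set.

However, table $k$ can also form an estimate from any intersection of sets that includes $A_k$. The tables can therefore compute the average estimate over all $j$-fold intersections, for $j=1,\dots,D$, with no further lookups. The true kernel is the missing case $j=0$. We recover it by polynomial extrapolation in $j$. A telescoping identity and Bessel's inequality bound the error by $(4b\ell^2/s)^{D/2}$, uniformly in $x$ and $z$. Taking $D=\ell\approx\log\tau$ allows $b\approx s/\log^2\tau$, which gives Theorem 4.1. Tensor powers then give Theorem 4.2.

## 5 Separations

**Exact vs. approximate sparse representations.** If $\varepsilon=0$, querying a basis of the features finds an optimal action with at most $d$ queries. For arbitrarily small $\varepsilon>0$, error $\mathrm{poly}(s)\,\varepsilon$ can require $d^{\widetilde\Omega(s)}$ queries.

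**Known vs. unknown support.** If the relevant features are known, $\widetilde O(s)$ queries give error $O(\sqrt s\,\varepsilon)$ (Lattimore et al., 2020). If they are hidden among $d$ candidates, $\mathrm{poly}(d)$ queries can leave error $2^{\Omega(\sqrt s)}\varepsilon$. Thus irrelevant features can harm robustness even when the learner has a polynomial budget for dealing with them.

**Symmetric vs. asymmetric factorizations.** A Gram matrix of $s$-sparse unit vectors in $\mathbb R^d$ that is within $1/(2s)$ of the identity has at most $4sd$ rows. If only one factor must be sparse and $d$ is large, then $d^{\Omega(s/\log^2s)}$ rows are possible at any fixed inverse-polynomial accuracy in $s$.

## A Proofs of Lower Bounds

All three lower bounds use the following object.

**Definition A.1.** An *$(n,d,s,\eta,\Lambda)$-system* consists of vectors $\phi_1,\dots,\phi_n\in[-\Lambda,\Lambda]^d$ and $s$-sparse vectors $\theta_1,\dots,\theta_n\in\{0,1\}^d$ such that
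$$\langle\phi_i,\theta_i\rangle=1\ \text{ for all } i,\qquad|\langle\phi_i,\theta_j\rangle|\le\eta\ \text{ for all } i\ne j .$$

We may always decrease $n$ by discarding vectors, increase $d$ by padding with zeros, or increase $s$, $\eta$ and $\Lambda$. The next two lemmas are proved in Appendix B.

**Lemma A.2 (Sparse Approximation of the Identity).** *Let $b\ge2$ be a power of two. Let $D,\ell,s$ be integers with $1\le D\le\ell$ and $s\ge\max\{2D,b\}$. Let $q$ be the least power of two with $q\ge s$, and let $p$ be a positive multiple of $q^{2D}$. Then there is an $(n,\ s2^{p/b},\ s,\ \eta,\ 2^D/s)$-system with*
$$n\ge2^{p/6-1},\qquad\eta=2^{-\ell}+\Big(\frac{4b\ell^2}{s}\Big)^{D/2}.$$

**Lemma A.3 (Tensor Powers).** *If an $(n,d,s,\eta,\Lambda)$-system exists with $\eta\le1$, then for every integer $L\ge1$ there is an $(n',d^L,s^L,\eta^{L/2},\Lambda^L)$-system with $n'\ge(n/4)^{L/2}$.*

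The following is the reduction of Du et al. (2020), with the norms made explicit.

**Lemma A.4.** *Suppose an $(n,d,s,\eta,\Lambda)$-system exists with*
$$0<\eta\le\frac1{4\tau},\qquad\frac{\Lambda\sqrt s}{\eta}\le\sqrt d. \tag{1}$$
*Then for $0<\varepsilon\le1/d$, amplification $\tau$ requires at least $2n/3-1$ queries.*

*Proof.* Give action $i\in[n]$ the feature $\phi_i/(\Lambda\sqrt d)$, which has norm at most one. Put $\Delta=\varepsilon/\eta$. For an unknown $i^*\in[n]$, define
$$r(i)=\Delta\cdot\mathbf 1[i=i^*],\qquad\theta^*=\Delta\Lambda\sqrt d\;\theta_{i^*}.$$
By (1), $\|\theta^*\|_2\le\varepsilon d\le1$. The linear prediction is exact at $i^*$ and has magnitude at most $\Delta\eta=\varepsilon$ elsewhere. Thus Assumption 3.1 holds. Since $\Delta\ge4\tau\varepsilon$, the algorithm succeeds only by returning $i^*$.

Choose $i^*$ uniformly and fix the algorithm's random bits. Suppose it makes at most $N$ queries. On the execution in which every answer is zero, it queries or returns at most $N+1$ actions. It fails whenever $i^*$ is not one of these. Its success probability is therefore at most $(N+1)/n$, which must be at least $2/3$. ∎

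### A.1 Proof of Theorem 4.1

We take $c=1/25600$. Set $D=\ell=\lceil\log\tau\rceil+3$, so that $D\le5\log\tau$. The hypothesis on $d$ gives
$$s\le\sqrt d,\qquad 4^D\sqrt s\le\tau^{10}\sqrt s\le\log d\le\sqrt d. \tag{2}$$

Suppose first that $s<32D^2$. Then $cs/\log^2\tau<1/2$. The standard basis is a $(d,d,s,1/(4\tau),1)$-system, and it satisfies (1) by (2). Lemma A.4 gives a lower bound of $2d/3-1\ge\sqrt d$, which suffices.

Now suppose $s\ge32D^2$. Let $b$ be the largest power of two not exceeding $s/(16D^2)$. Then
$$b\ge2,\qquad b\ge\frac{s}{800\log^2\tau},\qquad\frac{4b\ell^2}s\le\frac14 .$$
With $q$ as in Lemma A.2, we have $q^{2D}\le(2s)^{10\log\tau}\le\log d$. So there is a multiple $p$ of $q^{2D}$ with
$$\tfrac b4\log d\le p\le\tfrac b2\log d .$$

Apply Lemma A.2. The dimension is at most $s\sqrt d\le d$, and we pad it to $d$. We may take $\eta=2^{1-D}\le1/(4\tau)$ and $\Lambda=2^D/s$, so (1) follows from (2). Since $p\ge72$,
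$$n\ge2^{p/6-1}\ge4\cdot2^{p/8}\ge4d^{b/32}.$$
Lemma A.4 now gives a lower bound of $d^{b/32}\ge d^{cs/\log^2\tau}$ queries. ∎

For the alternative normalization in Section 4.1, use features $\phi_i/\Lambda$ and the parameter $\Delta\Lambda\theta_{i^*}$ in Lemma A.4. In both cases above, this parameter has $\ell_1$-norm at most $4^D\varepsilon\le\tau^{10}\varepsilon$.

### A.2 Proof of Theorem 4.2

**The base system.** Let $b$ be the power of two in $[128t,256t)$, and let $D=24K$. Let $s_0$ be the least power of two with $s_0\ge(C_1Kt)^5$, where $C_1$ is a large absolute constant. Put $\ell=D\log s_0$.

We have $K^2t\le s_0^{2/5}/C_1^2$ and $\log^2s_0=O(s_0^{1/10})$. So for large enough $C_1$,
$$4b\ell^2\le\sqrt{s_0}.$$
In particular, $s_0\ge\max\{2D,b,16\}$. Lemma A.2 therefore applies with sparsity $s_0$ and any positive multiple $p$ of $p_0=s_0^{48K}$. Its error is at most
$$s_0^{-D}+s_0^{-D/4}\le2s_0^{-6K}\le s_0^{-5K}.$$

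**Choosing the tensor power.** Take $C=2C_1$. The hypotheses give $s_0\le s$ and $p_0\le\log d/\log s$. Let $L=\lfloor\log s/\log s_0\rfloor$. Then
$$1\le L\le\log s,\qquad s_0^L\le s\le s_0^{2L}.$$
Since $(b\log d)/(2L)\ge p_0$, we can choose a multiple $p$ of $p_0$ with
$$\frac{b\log d}{4L}\le p\le\frac{b\log d}{2L}.$$

Apply Lemma A.3 to the base system. The result has the following parameters.

- Its sparsity is $s_0^L\le s$.
- Its dimension is $s_0^L2^{pL/b}\le s\sqrt d\le d$.
- Its size is at least $(2^{p/6-3})^{L/2}\ge2^{pL/16}\ge d^{b/64}\ge d^{2t}$, using $p\ge72$.
- Its error is at most $\eta:=s_0^{-5KL/2}$. This satisfies $\eta s^K\le s_0^{-KL/2}\le1/4$ and $1/\eta\le s^{5K/2}$.
- Its feature entries are bounded in magnitude by $\Lambda:=2^{DL}\le s^{24K}$.

Finally, $\Lambda\sqrt s/\eta\le s^{27K}\le\sqrt d$, because $\log d/\log s\ge p_0\ge54K$. After discarding vectors and padding, we have a $(d^{2t},d,s,\eta,\Lambda)$-system that satisfies (1) with $\tau=s^K$. By Lemma A.4, at least $2d^{2t}/3-1\ge d^t$ queries are needed. ∎

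### A.3 Proof of Theorem 4.4

We place the system from Section A.2 on the binary tree of Du et al. (2020). The states at level $h$ are the binary strings of length $h$, and an action appends one bit. Level $h$ has $2^{h+1}\le d^{2t}$ state-action pairs. Assign them distinct indices $i$, and give them the features $\phi_i/(\Lambda\sqrt d)$. One unknown pair at level $H-1$ has reward $\Delta=\varepsilon/\eta$. All other rewards are zero.

Fix a policy $\pi$ and a level $h$. The function $Q_h^\pi$ vanishes except possibly at the unique pair on the path to the reward. Let $i$ be the index of that pair and $\beta\in[0,\Delta]$ its value. The calculation in Lemma A.4 shows that $\theta_h^\pi=\beta\Lambda\sqrt d\,\theta_i$ satisfies Assumption 4.1.

All these MDPs have the same transitions and features. A trajectory, or a query to one pair, tests at most one of the $2^H$ possible reward locations. Since $\Delta\ge4s^K\varepsilon$, an $s^K\varepsilon$-optimal policy reaches the rewarding pair with probability at least $3/4$, and so identifies it. The counting argument in Lemma A.4 gives a lower bound of
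$$\tfrac23\,2^H-1\ge\tfrac13d^{2t}-1\ge d^t. \qquad ∎$$

## B Technical Proofs

### B.1 The Extrapolation Lemma

Let $\Omega$ be a finite set with the uniform distribution. Let $b\ge2$, $1\le D\le\ell$ and $s\ge2D$. Suppose $A_1,\dots,A_s\subseteq\Omega$ each have probability $1/b$, and that any $2D$ of these events are independent.

For $S\subseteq[s]$ with $|S|\le D$, put $A_S=\bigcap_{k\in S}A_k$, with $A_\emptyset=\Omega$. This set has probability $b^{-|S|}$. For $y:\Omega\to[-1,1]$, define
$$m_y(S)=\mathbb E[y\mid A_S],\qquad G(y)=\sum_{j=1}^D(-1)^{j+1}\binom Dj\,\mathop{\mathbb E}_{|S|=j}\big[m_y(S)^\ell\big],$$
where the last expectation is over a uniform $j$-element subset of $[s]$.

**Lemma B.1.** *The constant function $\mathbf 1$ satisfies $G(\mathbf 1)=1$. For every $y:\Omega\to[-1,1]$,*
$$\big|G(y)-(\mathbb Ey)^\ell\big|\le\Big(\frac{4b\ell^2}s\Big)^{D/2}.$$

*Proof.* The first claim is the identity $\sum_{j=1}^D(-1)^{j+1}\binom Dj=1$. We prove the second in four steps.

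**Step 1: the error as a product.** Let $\mathbf k=(k_1,\dots,k_D)$ be a uniformly random tuple of distinct elements of $[s]$. For each $I\subseteq[D]$, the set $\{k_i:i\in I\}$ is a uniform subset of size $|I|$. Hence
$$\mathcal E:=(\mathbb Ey)^\ell-G(y)=\mathbb E_{\mathbf k}\sum_{I\subseteq[D]}(-1)^{|I|}\,m_y(\{k_i:i\in I\})^\ell .$$

Put $X_k=b\mathbf 1_{A_k}$, so that $m_y(S)=\mathbb E[y\prod_{k\in S}X_k]$. Let $\omega_1,\dots,\omega_\ell$ be independent uniform points of $\Omega$, and put $W_k=\prod_{j=1}^\ell X_k(\omega_j)$. Then
$$m_y(S)^\ell=\mathbb E_\omega\Big[\prod_{j=1}^\ell y(\omega_j)\prod_{k\in S}W_k\Big].$$
Summing over $I$ gives
$$\mathcal E=(-1)^D\,\mathbb E_{\mathbf k}\mathbb E_\omega\Big[\prod_{j=1}^\ell y(\omega_j)\prod_{i=1}^D(W_{k_i}-1)\Big]. \tag{3}$$

**Step 2: telescoping.** We have
$$W_k-1=\sum_{j=1}^\ell\big(X_k(\omega_j)-1\big)\prod_{j'>j}X_k(\omega_{j'}).$$
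Substitute this into (3) and expand. The terms are indexed by maps $\sigma:[D]\to[\ell]$, where $\sigma(i)$ is the summand chosen for $k_i$. Given $\sigma$, put
$$B_j=\{k_i:\sigma(i)=j\},\qquad S_j=B_1\cup\dots\cup B_{j-1},\qquad u_j=|\sigma^{-1}(j)|.$$
In the term indexed by $\sigma$, the function evaluated at $\omega_j$ is
$$y\prod_{k\in S_j}X_k\prod_{k\in B_j}(X_k-1).$$
The points $\omega_j$ are independent, so
$$\mathcal E=(-1)^D\sum_\sigma\mathbb E_{\mathbf k}\prod_{j=1}^\ell\alpha(S_j,B_j),\qquad\text{where}\quad \alpha(S,B)=\mathbb E\Big[y\prod_{k\in B}(X_k-1)\,\Big|\,A_S\Big]. \tag{4}$$

**Step 3: bounding one term.** Fix $S$ and $u\ge0$ with $|S|+u\le D$. Consider the functions $\prod_{k\in B}(X_k-1)$, where $B$ ranges over the $u$-element subsets of $[s]\setminus S$. Any two such sets, together with $S$, involve at most $2D$ indices. Each $X_k-1$ has mean zero and variance $b-1$. So, conditionally on $A_S$, these functions are orthogonal and have squared norm $(b-1)^u$. Bessel's inequality gives
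$$\sum_B\alpha(S,B)^2\le(b-1)^u\,\mathbb E[y^2\mid A_S]\le b^u .$$
The number of sets $B$ is $\binom{s-|S|}u\ge(s/2)^u/u!$. By Cauchy–Schwarz, a uniformly random $B$ satisfies
$$\mathbb E_B|\alpha(S,B)|\le\sqrt{u!}\,(2b/s)^{u/2}. \tag{5}$$

Now fix $\sigma$. Conditionally on $B_1,\dots,B_{j-1}$, the set $B_j$ is a uniform $u_j$-element subset of $[s]\setminus S_j$. The first $j-1$ factors in (4) are determined by $B_1,\dots,B_{j-1}$. We can therefore apply (5) successively for $j=\ell,\ell-1,\dots,1$. Since $\sum_ju_j=D$, this yields
$$\mathbb E_{\mathbf k}\prod_{j=1}^\ell|\alpha(S_j,B_j)|\le(2b/s)^{D/2}\prod_{j=1}^\ell\sqrt{u_j!}. \tag{6}$$

**Step 4: summing the terms.** Each vector $(u_1,\dots,u_\ell)$ of nonnegative integers with sum $D$ arises from exactly $D!/\prod_ju_j!$ maps $\sigma$. Thus
$$\sum_\sigma\prod_ju_j!=D!\binom{D+\ell-1}D=\ell(\ell+1)\cdots(\ell+D-1)\le(2\ell)^D .$$
There are $\ell^D$ maps, so Cauchy–Schwarz gives $\sum_\sigma\prod_j\sqrt{u_j!}\le(2\ell^2)^{D/2}$. Together with (4) and (6), this proves $|\mathcal E|\le(4b\ell^2/s)^{D/2}$. ∎

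### B.2 Proof of Lemma A.2

**The sets.** Choose distinct points $\xi_1,\dots,\xi_s\in\mathbb F_q$ and a subset $U\subseteq\mathbb F_q$ of size $q/b$. This size is an integer because $b\le q$ and both are powers of two. Let $\Omega$ consist of $p/q^{2D}$ copies of each polynomial over $\mathbb F_q$ of degree less than $2D$, so that $|\Omega|=p$. Put
$$A_k=\{f\in\Omega:f(\xi_k)\in U\}.$$
By interpolation, the values of a uniform $f$ at any $2D$ distinct points are independent and uniform. So Lemma B.1 applies, and $|A_k|=p/b$.

**Splitting $G$ into $s$ parts.** For $k\in[s]$, define
$$g_k(y)=\sum_{j=1}^D\frac{(-1)^{j+1}\binom Dj}{j\binom sj}\sum_{S\ni k,\ |S|=j}m_y(S)^\ell .$$
A set of size $j$ occurs for exactly $j$ values of $k$, so $\sum_kg_k=G$. Since $A_S\subseteq A_k$ whenever $k\in S$, the value $g_k(y)$ depends only on the restriction of $y$ to $A_k$. We regard $g_k$ as a function of that restriction. The identity $j\binom sj=s\binom{s-1}{j-1}$ gives $|g_k|\le2^D/s$.

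**The vectors.** Index coordinates by pairs $(k,w)$ with $k\in[s]$ and $w\in\{\pm1\}^{A_k}$. There are $s2^{p/b}$ such pairs. For $x,z\in\{\pm1\}^\Omega$, put
$$\theta_z(k,w)=\mathbf 1\big[w=z|_{A_k}\big],\qquad\phi_x(k,w)=g_k\big(x|_{A_k}\odot w\big),$$
where $\odot$ is the entrywise product. Each $\theta_z$ has exactly $s$ ones, and
$$\langle\phi_x,\theta_z\rangle=\sum_{k=1}^sg_k(x\odot z)=G(x\odot z).$$
By Lemma B.1, this equals $1$ when $x=z$, and it is always within $(4b\ell^2/s)^{D/2}$ of $(\langle x,z\rangle/p)^\ell$.

**The nearly orthogonal family.** Let $\mathcal X\subseteq\{\pm1\}^\Omega$ be a maximal set such that $|\langle x,z\rangle|\le p/2$ for all distinct $x,z\in\mathcal X$. By Hoeffding's inequality, for each $x$, at most a $2e^{-p/8}$ fraction of sign vectors $z$ have $|\langle x,z\rangle|>p/2$. By maximality, these exceptional sets, for $x\in\mathcal X$, cover the cube. Hence
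$$|\mathcal X|\ge e^{p/8}/2\ge2^{p/6-1}.$$
The vectors $\phi_x,\theta_x$ for $x\in\mathcal X$ form the required system. ∎

### B.3 Proof of Lemma A.3

Let $\mathcal C\subseteq[n]^L$ be a maximal set of words that pairwise differ in at least $L/2$ positions. At most $2^Ln^{L/2}$ words differ from a given word in fewer than $L/2$ positions. Hence $|\mathcal C|\ge(n/4)^{L/2}$.

For $w\in\mathcal C$, put
$$\phi_w=\phi_{w_1}\otimes\dots\otimes\phi_{w_L},\qquad\theta_w=\theta_{w_1}\otimes\dots\otimes\theta_{w_L}.$$
Dimension, sparsity and the bound on the entries multiply. Moreover, $\langle\phi_w,\theta_{w'}\rangle=\prod_i\langle\phi_{w_i},\theta_{w'_i}\rangle$. This is $1$ if $w=w'$ and has magnitude at most $\eta^{L/2}$ otherwise. ∎

## C Upper Bounds and the Dichotomy

The following bounds use standard arguments: a net for the first, and a barycentric spanner (Awerbuch and Kleinberg, 2008) for the second. We include them to keep the paper self-contained.

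**Proposition C.1.** *Under Assumption 3.1, amplification $10$ is attainable with $(5d)^{2s}$ queries, and amplification $2(d+1)$ is attainable with $d$ queries.*

*Proof.* Let $\Phi$ be the matrix whose rows are the features. For each $J\subseteq[d]$ of size $\min\{2s,d\}$, equip the space $\{\Phi v:\operatorname{supp}v\subseteq J\}$ with the $\ell_\infty$-norm. Its unit sphere has a $1/2$-net of at most $5^{2s}$ points. For each net point, select an action at which it has absolute value one. The set $\mathcal B$ of selected actions has size at most $(5d)^{2s}$, and every $2s$-sparse $v$ satisfies
$$\|\Phi v\|_\infty\le2\max_{a\in\mathcal B}|\langle\phi(a),v\rangle| .$$

Query $\mathcal B$, and choose an $s$-sparse $\hat\theta$ that fits all observed rewards to within $\varepsilon$. One exists, namely $\theta^*$. Then $\|\Phi(\hat\theta-\theta^*)\|_\infty\le4\varepsilon$, so $\hat\theta$ predicts every reward to within $5\varepsilon$. The action with the largest prediction is $10\varepsilon$-optimal.

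For the second bound, query actions whose features form a basis of maximum volume for the span of all features. By Cramer's rule, every feature is a combination of this basis with coefficients in $[-1,1]$. The same combination of the observed rewards predicts the true reward to within $(d+1)\varepsilon$. Again return the action with the largest prediction. ∎

*Proof of Corollary 4.3.* If $s\le s_*$, the first algorithm of Proposition C.1 uses at most $d^{8s_*}$ queries and has amplification $10$. If $s\ge d^\gamma$, the second uses $d$ queries and has amplification at most $4s^{1/\gamma}$. So the stated condition implies tractability.

Conversely, suppose $s(\cdot)$ is tractable with constants $K,t$, which we may take to be positive integers. At $\varepsilon=1/d$, the algorithm uses at most $d^{2t}$ queries. Whenever $s\ge2$, its amplification is at most $s^{2K}$. Therefore, for every $d\ge2$, a hypothesis of Theorem 4.2 must fail for the parameters $K'=2K$ and $t'=2t+1$. This means that either $s<(CK't')^5$ or $s>d^\gamma$, where $\gamma=(CK't')^{-240K'}$. ∎
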